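\documentclass[letterpaper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined,noend]{algorithm2e}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks]{hyperref}

\newcommand{\F}{\mathsf{F}}
\newcommand{\refs}{\mathcal{R}}
\newcommand{\batch}{\mathcal{B}}
\newcommand{\softoh}[1]{\widetilde{O}(#1)}
\newcommand{\decode}{\texttt{Decode}}
\newcommand{\mulrep}{\texttt{MultiplyRep}}
\newcommand{\invrep}{\texttt{InverseRep}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}
\DontPrintSemicolon

\title{Correcting repetitive errors in fast matrix multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of correcting a product of two dense $n\times n$ matrices is
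usually measured by the number of wrong entries. We show that this
number can be replaced by the size of the smallest two-dimensional
grammar for the error matrix. Fix a field, $0\le\kappa\le1$ and
$\epsilon>0$. If the error matrix is generated, apart from
$O(n^{1+\kappa})$ entries, by an unknown grammar of size
$O(n^{1+\kappa})$, then a Monte Carlo algorithm finds it using
$O(n^{\omega(1,1,\kappa)+\epsilon})$ field operations and comparisons.
This is the optimal exponent for $n^{1+\kappa}$ isolated errors,
although here every entry may be wrong. In particular, any product that
has a grammar of size $O(n^{3/2})$ can be computed from its uncompressed
factors in time $O(n^{2+\epsilon})$. The method also corrects a matrix
inverse when the repetitive errors are confined to few rows.
\end{abstract}

\section{Introduction}

A matrix product returned by an unreliable machine need not be thrown
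away. \citet{Fre79} showed how to test it in quadratic time.
\citet{GLL17} and \citet{Roc18} showed how to \emph{repair} it, from the
inputs and the faulty output alone, much faster than multiplying again
when the wrong entries are few.

But the number of wrong entries can be a poor measure of how much has
gone wrong. A stale buffer may add the same garbage to every tile of the
output. A single bad scalar product inside Strassen's algorithm spreads
over the result in a self-similar pattern. Such errors are numerous, yet
they have a short description. We ask whether the cost of correction can
be made to depend on the \emph{compressed size} of the error matrix.

The question is of interest even without faults. Correcting the zero
matrix is a way to compute sparse products \citep{Roc18}. In the same
way, a positive answer gives a fast algorithm for every product that
happens to be repetitive, whatever its factors look like.

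One cannot simply run a compressor, because writing down the error
matrix is the whole problem. By counting, a few random linear
measurements determine a compressible matrix. But that argument decodes
by exhaustive search, and a general linear function of the entries of a
product is expensive to evaluate. We need measurements that are cheap on
products, together with a decoder that runs in almost linear time.

\subsection{Our results}

\paragraph{Grammars for matrices}
A \emph{window} of a matrix is a contiguous submatrix. Let $\refs$ be a
known list of \emph{reference matrices} with $O(n^2)$ entries in total.
The list may be empty, and this is the main case.

A \emph{grammar} is a sequence of matrices, called \emph{symbols}, of
two kinds.
\begin{itemize}[nosep]
\item A \emph{terminal} is a $1\times1$ matrix, a zero matrix, or a
window of a reference matrix.
\item A \emph{nonterminal} comes with a partition into two or more
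rectangles, its \emph{parts}, each of which equals an earlier symbol.
\end{itemize}
The grammar generates its last symbol, and its \emph{size} is the total
number of parts. There is no restriction on its depth, or on the shapes
and alignment of the symbols. The two-dimensional straight-line programs
of \citet{BKL02} are a special case, with two parts per nonterminal.

To allow sporadic errors on top of systematic ones, we define $z(E)$ to
be the least value of $g+k$ such that $E$ differs in $k$ entries from a
matrix generated by a grammar of size $g$. Writing $\#E$ for the number
of nonzero entries, we always have $z(E)\le\#E$.
Table~\ref{tab:ex} gives some examples.

\begin{table}[b]
\centering
\begin{tabular}{l|c|c}
Error matrix $E$ & $\#E$ at most & $z(E)$ at most\\ \hline
$k$ isolated errors & $k$ & $k$\\
One $b\times b$ tile repeated, $b\mid n$ & $n^2$ & $O(b^2+\log n)$\\
Toeplitz, plus $k$ isolated errors & $n^2$ & $O(n\log n)+k$\\
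$\ell$ LZ77 phrases, read by rows or by columns & $n^2$ & $\softoh{\ell+n}$
\end{tabular}
\caption{Some repetitive error matrices. The last line uses the balanced
grammars of \citet{Ryt03}, cut at the ends of the rows or columns.}
\label{tab:ex}
\end{table}

The measure $z$ can be far smaller than its one-dimensional
counterparts. Take distinct nonzero field elements
$v_0,\dots,v_{2m-1}$, let $(a_0,a_1,\dots)=(0,m-1,1,m-2,\dots)$, and let
$X=(v_{i+a_j})_{0\le i,j<m}$. Each column of $X$ consists of $O(\log m)$
dyadic segments of $v$. So $E=\operatorname{diag}(X,X^T)$ has
$z(E)=O(n\log n)$, where $n=2m$. The differences $a_{j+1}-a_j$ are
distinct, so no pair of horizontally adjacent entries occurs twice in
$X$. Hence $E$ needs $\Omega(n^2)$ LZ77 phrases, whether it is read by
rows or by columns.

\paragraph{Multiplication with repetitive errors}
Given $A,B,C\in\F^{n\times n}$, we want the matrix $E$ with $AB=C-E$.
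Write $\omega(a,b,c)$ for the exponent of multiplying an
$n^a\times n^b$ matrix by an $n^b\times n^c$ matrix over $\F$, and
$\omega=\omega(1,1,1)$. For fixed $\kappa\in[0,1]$ and $\epsilon>0$, if
$z(E)=O(n^{1+\kappa})$, then with high probability
Algorithm~\ref{alg:mul} finds $E$ using
\[ O\bigl(n^{\omega(1,1,\kappa)+\epsilon}\bigr) \]
operations (Theorem~\ref{thm:mul}). It is told neither the grammar nor
the value of $z(E)$. With the current bounds on rectangular
multiplication, the cost is $O(n^{2+\epsilon})$ as long as
$z(E)=O(n^{3/2})$.

The exponent cannot be lowered without improving rectangular
multiplication. Indeed, an $n\times n$ by $n\times n^\kappa$ product,
padded with zero columns, has at most $n^{1+\kappa}$ nonzero entries.
This is the argument used for sparse products by \citet{BGGW25}.

Taking $C=0$ and negating $A$ computes $AB$ at the same cost in terms of
$z(AB)$. Here a faulty output can serve as a reference matrix, so that
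its correct portions may be reused, at any position and any number of
times.

\paragraph{Inverse with repetitive errors}
Given an invertible $A$ and any $B$, we want the matrix $E$ with
$A^{-1}=B+E$. If $E$ has $r$ nonzero rows and $z=z(E)$, then with high
probability Algorithm~\ref{alg:inv} finds it using
\[ O\bigl((n^2+r^\omega+z^\omega)\,n^\epsilon\bigr) \]
operations (Theorem~\ref{thm:inv}). For $z=O(r)$ this has the exponent
that \citet{Roc18} obtains for $r$ spread-out errors, while $E$ may now
have $rn$ nonzero entries. The term $r^\omega$ is inherited from that
work, and we gain nothing if every row of $B$ is wrong.

\paragraph{Domains}
The field $\F$ is fixed and arbitrary. We count field operations, word
operations, and comparisons of field elements under some total order.
The order need not respect the arithmetic; it is used only for search
trees. We also sample from a subset of $\F$ of size $n^{O(1)}$. A finite
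field that is too small is replaced by an extension of degree
$O(\log n)$, which costs a polylogarithmic factor.

The results are asymptotic: our reduction to rectangular multiplication
has overhead $2^{O(\sqrt{\log n}\log\log n)}$.

\subsection{Related work}

For $k=\#E$ errors, \citet{GLL17} correct a product in time
$\softoh{n^2+kn}$. \citet{Roc18} brings in fast matrix multiplication,
with worst-case cost about $n^2+k^{\omega-2}n^{4-\omega}$, and also
treats inverses. For $k=n^{1+\kappa}$, the exponent $\omega(1,1,\kappa)$
was reached by \citet{ABFK24}, again by \citet{BGGW25}, and
deterministically, given a bound on $k$, by \citet{Gra26}. These three
algorithms also work over rings and profit from sparse inputs, which
ours does not. None of the bounds above beats recomputation when
$k=\Theta(n^2)$.

The numerical exponents have recently improved. \citet{ABZ26}, following
\citet{Ope26} and, in the rectangular case, Uzna\'nski, prove over every
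field that $\omega(1,1,\kappa)=2$ for $\kappa\le1/2$ and
$\omega(1,1,\kappa)\le1+\kappa+1/(4\kappa)$ for $\kappa\ge1/2$. In
particular $\omega\le9/4$. Our proofs do not depend on these values.

\citet{ABBK20} study linear algebra on grammar-compressed \emph{inputs},
and show that highly compressible factors can have a nearly
incompressible product. We consider the opposite situation, and know of
no earlier algorithm whose cost is governed by the grammar size of the
product or of the error matrix. Recovering compressible signals from few
measurements, by a search over the codebook, is studied by \citet{JM16}.
Two-dimensional grammars lack a basic tool available for strings: they
cannot in general be brought to logarithmic depth without a polynomial
increase in size \citep{BGGG25}.

Several of our ingredients are borrowed. Identifying blocks by the
fingerprints of \citet{KR87}, level by level, with Reed--Solomon checks
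to fill in the missing ones, is the file synchronization method of
\citet{IMS05}. Doubling the effort spent on a block while the number of
unfinished blocks halves is the scheme of \citet{Roc18} and
\citet{BGGW25}; \citet{Gra26} carries it out with nested two-sided
measurements. Charging every block to one of a few distinguished
positions is the idea behind string attractors \citep{KP18}. Our rule
for choosing cuts is akin to the free cuts of binary space partitions
\citep{PY92}, and Lemma~\ref{lem:records} is a random sampling bound in
the manner of \citet{CS89}. What we add is a decoder that builds its
dictionary out of its own output, and a proof that it keeps up with
every two-dimensional grammar.

\section{Overview}

In outline, the multiplication algorithm proceeds as follows.
\begin{enumerate}[noitemsep]
\item Guess a budget $m$, and evaluate $n^{o(1)}$ expressions $UEV^T$,
each with at most $m\,n^{o(1)}$ entries. Each costs one rectangular
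product, because $UABV^T=(UA)(BV^T)$.
\item Decode $E$ recursively. A block whose fingerprint matches a window
of something already known is filled in at once.
\item Any other block is cut into $\beta=n^{o(1)}$ slabs. Both
directions are tried. The slabs are decoded in a random order, in
batches of doubling size.
\item If decoding does not finish, double $m$ and repeat.
\end{enumerate}

The random order is what exploits repetition. Suppose that a pattern
occurs in many slabs. The first batch to meet it probably contains only
a few of its copies, and all later batches find it already known. So the
pattern is paid for only a few times.

The difficulty is that our blocks lie on a fixed grid, while the symbols
of the grammar do not. Two copies of a symbol are generally cut in
different places, and a tall symbol cut by rows may fall into many
unrelated fragments. We resolve this in two steps. First, there is a
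choice of directions for which every block that has to be cut lies, at
its own scale, near a corner of some part of the grammar. This sorts the
blocks into few classes of near-translates. Second, near-translates need
not cover one another, but after trimming a little from two opposite
sides, each splits into two halves that belong to nested families. The
trimming affects only two of the $\beta$ slabs, and the recursion is
shallow enough to afford that.

Section~\ref{sec:sketch} defines the measurements and
Section~\ref{sec:decode} the decoder. Section~\ref{sec:grammar}, the
main part of the proof, bounds the budget. Sections~\ref{sec:mul}
and~\ref{sec:inv} apply the decoder to products and inverses.

\section{Notation and preliminaries}

Indices start at $0$, and $\softoh{\cdot}$ hides polylogarithmic
factors. For $n\ge2$ put
\[ h=\bigl\lceil\sqrt{\log_2n}\,\bigr\rceil,\qquad
   \beta=2^h,\qquad N=\beta^h, \]
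and let $K$ be the least power of two with $K\ge16\log_2N$. Then
$n\le N\le\beta^2n$ and $K=O(\log n)$. Every factor written $n^{o(1)}$
is at most $\beta^{O(1)}(\log n)^{O(h)}$.

We write $D$ for the unknown matrix, padded with zeros to size
$N\times N$. Padding increases $z$ by at most $3$. We append the
$N\times N$ zero matrix to $\refs$, so that every terminal is a single
entry or a window of a reference. A \emph{rectangle} is a product of two
integer intervals, and $D[Q]$ is the window of $D$ on the rectangle $Q$.

A \emph{cell} of \emph{shape} $(a,b)$, where
$a,b\in\{1,\beta,\dots,\beta^h\}$, is a rectangle
$[ia,(i+1)a)\times[jb,(j+1)b)$ inside $[0,N)^2$. Its \emph{level} is
$\log_\beta(ab)\le2h$. If $a>1$, the cell can be \emph{cut by rows} into
$\beta$ \emph{children} $Q_0,\dots,Q_{\beta-1}$ of shape $(a/\beta,b)$,
numbered from the top. If $b>1$, it can likewise be \emph{cut by
columns}. We use the same words for matrices of these shapes.

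\begin{fact}\label{fact:rect}
\begin{enumerate}[label=(\alph*),nosep]
\item Every rectangle in $[0,N)^2$ is a disjoint union of at most
$4\beta^2h^2$ cells.
\item If a rectangle is partitioned into two or more rectangles, then
none of them has its full height, or none has its full width.
\end{enumerate}
\end{fact}

For (a), split each side into maximal intervals of the form
$[i\beta^j,(i+1)\beta^j)$; there are at most $2\beta h$ of them. For
(b), a piece of full height and a piece of full width intersect, so they
would be one piece covering everything.

A \emph{probe} is a map $X\mapsto UXV^T$ on the matrices of one cell
shape, where $U$ and $V$ are Kronecker products of matrices with $\beta$
columns and at most $\beta$ rows. Its \emph{size} is the number of
entries of $UXV^T$. Applying the factors one at a time gives the
following bound.

\begin{fact}\label{fact:kron}
Multiplying a matrix with $M$ entries by such a $U$ on the left, or by
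$V^T$ on the right, takes $O(h\beta M)$ operations.
\end{fact}

\begin{fact}\label{fact:mm}
Fix $\kappa\in[0,1]$ and $\epsilon>0$. If $p,q\le N$ and
$pq\le n^{1+\kappa+o(1)}$, then a $p\times N$ matrix and an $N\times q$
matrix can be multiplied using $O(n^{\omega(1,1,\kappa)+\epsilon})$
operations.
\end{fact}

To see this, split into $n^{o(1)}$ block products and pad, so that the
dimensions are $n^x,n,n^y$ with $x,y\le1$ and $x+y=1+\kappa$. Now
$(x,1,y)$ is a convex combination of $(1,1,\kappa)$ and $(\kappa,1,1)$.
The exponent is convex and symmetric \citep{LR83}, so
$\omega(x,1,y)\le\omega(1,1,\kappa)$, as in
\citet[Corollary~2.6]{BGGW25}. After rounding $x$ and $y$ up to
multiples of $\epsilon/4$, finitely many multiplication algorithms
suffice.

\section{Sketching with probes}\label{sec:sketch}

Let $M=O(N^2)$ be the total number of entries in $D$ and $\refs$. Fix a
set $\Theta\subseteq\F$ of size $4(h+1)^2M^2N^2$, and distinct elements
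$\theta_0,\dots,\theta_{\beta-1}\in\F$. We make two random choices, once
and for all.

First, choose $\xi,\eta\in\Theta$ independently and uniformly. The
\emph{fingerprint} of a matrix $X$ is
$H(X)=\sum_{i,j}X_{ij}\xi^i\eta^j$.

Second, list $0,\dots,\beta-1$ in a uniformly random order, and divide
the list into consecutive \emph{batches} $\batch_0,\dots,\batch_h$ of
sizes $1,1,2,4,\dots,\beta/2$.

Let $X$ have the shape of a cell, and let the \emph{budget} $m$ be a
power of two. The \emph{sketch} $\Sigma_m(X)$ is a vector defined
recursively. If $m=1$ or $X$ is $1\times1$, it is just $H(X)$. Otherwise
it consists of $H(X)$ and the vectors
\begin{equation}\label{eq:sums}
  \sum_{c\in\batch_t}\theta_c^{\,u}\,\Sigma_\mu(X_c),
  \qquad 0\le u<s(m,\mu),
\end{equation}
for each possible direction of cutting $X$ into children $X_c$, each
$0\le t\le h$, and each $\mu\in\{1,2,4,\dots,Km\}$. Here
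\[ s(m,1)=\beta,\qquad
   s(m,\mu)=\min(\beta,\,2Km/\mu)\quad\text{for }\mu\ge2. \]
Thus a batch can supply small sketches for many children, or large
sketches for a few.

\begin{lemma}\label{lem:sketch}
For any cell shape and any budget $m\le N^2K^{2h}$, the map $\Sigma_m$
is a list of $n^{o(1)}$ probes, each of size at most $m\,n^{o(1)}$. For
a known $a\times b$ matrix $X$, it can be evaluated using
$ab\,n^{o(1)}$ operations.
\end{lemma}
\begin{proof}
The row vector $(1,\xi,\dots,\xi^{a-1})$ is a Kronecker product of rows
of length $\beta$, and likewise for $\eta$. So $H$ is a probe of
size~$1$.

Consider a cut by rows and a probe $(U,V)$ of $\Sigma_\mu$. Let $G$ be
the $s(m,\mu)\times\beta$ matrix whose $(u,c)$ entry is $\theta_c^u$ for
$c\in\batch_t$ and $0$ otherwise. The entries of \eqref{eq:sums} that
come from $(U,V)$ are exactly those of $(G\otimes U)XV^T$. This is a
probe, $s(m,\mu)$ times as large as $(U,V)$. Cuts by columns are
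symmetric.

By induction, at level $d$ every probe has size at most
$\beta m(2K)^d$. Indeed, $\mu=1$ gives size $\beta$, and $\mu\ge2$ gives
size at most $(2Km/\mu)\cdot\beta\mu(2K)^{d-1}$.

All budgets in the recursion are at most $N^2K^{4h}=n^{O(1)}$. So each
level multiplies the number of probes by $O(h\log n)$, and there are at
most $2h$ levels. The last claim follows from Fact~\ref{fact:kron}.
\end{proof}

\section{Decoding with a growing dictionary}\label{sec:decode}

The decoder maintains a set of \emph{solved} cells together with their
contents. The \emph{dictionary} consists of these contents and the
matrices in $\refs$. For each cell shape, a search tree holds the
fingerprints of all windows of that shape in the dictionary, at
\emph{all} offsets, with pointers to the windows.

To \emph{record} a cell is to mark it solved, store its contents, and
insert the fingerprints of its windows. The fingerprint of a window
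follows from those of its $\beta$ children. So recording a cell of shape
$(a,b)$ takes $ab\,n^{o(1)}$ operations, and initializing the search
trees from $\refs$ takes $n^{2+o(1)}$.

Algorithm~\ref{alg:decode} gives the decoder. A call may return without
solving its cell, but whatever it has recorded stays in the dictionary.

\begin{algorithm}[htb]
\caption{$\decode(Q,m,\sigma)$\label{alg:decode}}
\KwIn{A cell $Q$, a budget $m$, and the sketch $\sigma=\Sigma_m(D[Q])$}
\KwOut{None; cells inside $Q$ may be recorded}
\BlankLine
\lIf{$Q$ is a single position}{record $Q$ with contents $\sigma$ and \KwRet}
\If{the fingerprint of $D[Q]$ is in the search tree for its shape}{
  Record $Q$ with the matching window as contents and \KwRet\;
}
\lIf{$m=1$}{\KwRet}
\ForEach{direction in which $Q$ can be cut}{
  \For{$t\gets0,1,\dots,h$}{
    \For{$\mu\gets1,2,4,\dots,Km$}{
      $W\gets\{c\in\batch_t: Q_c\text{ is not solved}\}$\;
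      \If{$\#W\le s(m,\mu)$}{
        Subtract the terms of the solved children from \eqref{eq:sums}\;
        Solve for $\sigma_c=\Sigma_\mu(D[Q_c])$, for all $c\in W$\;
        \lForEach{$c\in W$}{$\decode(Q_c,\mu,\sigma_c)$}
      }
    }
  }
  \lIf{all $\beta$ children are solved}{record $Q$ and \KwRet}
}
\end{algorithm}

\begin{lemma}\label{lem:sound}
With probability at least $1-1/(2N)$ over $\xi$ and $\eta$, the
following holds in every sequence of calls to \decode{} with correct
sketches: all recorded contents are correct, and all recursive calls
receive correct sketches.
\end{lemma}
\begin{proof}
There are at most $(h+1)^2M^2$ pairs of windows of $D$ or $\refs$ with a
common cell shape. If two such windows differ, the difference of their
fingerprints is a nonzero polynomial in $\xi,\eta$ of degree less than
$2N$. It vanishes with probability at most $2N/\#\Theta$. So with the
stated probability no two different windows collide.

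Assume this, and argue by induction over the execution. The dictionary
holds only references and windows of $D$, so a matching fingerprint
means equal contents. The terms subtracted from \eqref{eq:sums} are
computed from correct contents. The equations with $u<\#W$ then form a
nonsingular Vandermonde system, whose solution is the list of true
sketches.
\end{proof}

\begin{lemma}\label{lem:time}
A call to \decode{} on $[0,N)^2$ with $m\le N^2$ uses $n^{2+o(1)}$
operations.
\end{lemma}
\begin{proof}
All budgets are at most $N^2K^{2h}$. By Lemma~\ref{lem:sketch}, a call
on a cell of area $ab$ uses $ab\,n^{o(1)}$ operations apart from its
recursive calls. It calls each child, in each of two directions,
$O(\log n)$ times. So the total area of all calls grows by a factor
$O(\log n)$ from one level to the next. Summed over all levels, it is
$N^2(\log n)^{O(h)}$.
\end{proof}

\section{Bounding the budget}\label{sec:grammar}

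Suppose that $D$ differs in $k$ positions from a matrix $D_0$ generated
by a grammar of size $g$, with $g+k=z(D)$. We show that a budget of
$(z(D)+1)\,n^{o(1)}$ suffices. The objects in this section are used only
in the analysis. The tree and the labels defined below do not depend on
the random choices.

\subsection{Choosing the cuts}

Expanding the grammar gives its \emph{parse tree}. The nodes are
\emph{occurrences} of symbols as rectangles in $D_0$, and the children
of a nonterminal occurrence are its parts. The \emph{home} of a cell is
the deepest occurrence containing it. A cell is \emph{dirty} if it
contains a position where $D$ and $D_0$ differ, and \emph{clean}
otherwise.

We define a tree $\mathcal T$ of cells with root $[0,N)^2$. A node is a
leaf if it is a single position, or if it is clean and its home is a
terminal. Any other node $Q$ is cut into $\beta$ children as follows.
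\begin{itemize}
\item Suppose that the home of $Q$ is a nonterminal. Its parts,
intersected with $Q$, partition $Q$ into two or more rectangles. If none
has the full height of $Q$, cut by rows. Otherwise none has the full
width, by Fact~\ref{fact:rect}(b), and we cut by columns. In both cases
the dimension being cut exceeds $1$.
\item If the home of $Q$ is a terminal, cut in any possible direction.
\end{itemize}
A clean internal node falls under the first case, and so do all of its
ancestors.

\begin{lemma}\label{lem:corner}
Let $Q$ be a clean internal node with shape $(a,b)$ and top left
position $(y,x)$. Some part of its home has a corner position
$(y_0,x_0)$ with $|y-y_0|<\beta a$ and $|x-x_0|<\beta b$.
\end{lemma}
\begin{proof}
Let $T$ be any part of the home of $Q$ that meets $Q$. We show that the
first or the last row of $T$ can serve as $y_0$. The same argument for
columns, with the same $T$, gives $x_0$.

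If $a=N$ there is nothing to prove. Otherwise let $Q'$ be the lowest
proper ancestor of $Q$ that is cut by rows; its height is $\beta a$. The
home of $Q$ equals or descends from the home of $Q'$. So $T$ lies inside
a part $T'$ of the home of $Q'$, and $T'$ meets $Q'$.

Since $Q'$ is cut by rows, the row interval of $T'$ does not contain
that of $Q'$. Hence the row interval of $T$ meets that of $Q'$ without
containing it, and one of its endpoints $y_0$ is a row of $Q'$. As $y$
is also a row of $Q'$, we have $|y-y_0|<\beta a$.
\end{proof}

\subsection{Nested families of windows}

To each internal node $Q$ we attach one or two windows of $D[Q]$, called
its \emph{flaps}, and we give each flap a \emph{label}. A dirty internal
node has the single flap $D[Q]$, with a label of its own.

Now let $Q$ be clean, of shape $(a,b)$, and cut by columns. Let its home
be an occurrence of the symbol $S$. \emph{In the coordinates of $S$},
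write $Q=[y,y+a)\times[x,x+b)$. Put $b'=b/\beta$ and
\[ y^*=a\lceil y/a\rceil,\qquad x^*=b'\lceil x/b'\rceil,\qquad
   J=[x^*,\,x^*+(\beta-1)b'). \]
Since $x\le x^*<x+b'$, we have
\begin{equation}\label{eq:J}
  [x+b',\,x+(\beta-1)b')\ \subseteq\ J\ \subseteq\ [x,\,x+b).
\end{equation}
The flaps of $Q$ are
\[ S\bigl[[y,y^*)\times J\bigr]\qquad\text{and}\qquad
   S\bigl[[y^*,y+a)\times J\bigr]. \]
The first may be empty. Both are windows of $D[Q]$, by \eqref{eq:J} and
because $Q$ is clean. Their labels are
$(S,a,b,\text{columns},y^*,x^*,1)$ and
$(S,a,b,\text{columns},y^*,x^*,2)$. For a clean node cut by rows,
exchange the roles of rows and columns.

\begin{lemma}\label{lem:flaps}
\begin{enumerate}[label=(\alph*),nosep]
\item Of two flaps with the same label, one with no more entries than
the other is a window of the other.
\item If $Q$ is a clean internal node, each of
$Q_1,\dots,Q_{\beta-2}$ splits into at most two rectangles whose
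contents are windows of flaps of $Q$.
\item There are at most $144(h+1)^2\beta^3g+2hk$ labels.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that the clean nodes in question are cut by columns.

(a) The label fixes the symbol $S$, the column interval $J$, and one end
of the row interval. The flaps with that label are therefore nested
rectangles of $S$.

(b) By \eqref{eq:J}, the columns of these children lie in $J$. Split
each of them at row $y^*$.

(c) Apply Lemma~\ref{lem:corner} in the coordinates of the home. There
are at most $4g$ ways to choose a symbol, one of its parts, and a corner
of that part. Fix these and the shape. Then $y$ ranges over an interval
of length $2\beta a$, and $x$ over one of length $2\beta^2b'$. This
leaves at most $3\beta$ values for $y^*$ and $3\beta^2$ for $x^*$. With
$(h+1)^2$ shapes, two directions and two flaps, we get the first term.
Finally, each of the $k$ exceptional positions lies in at most $2h$
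internal nodes.
\end{proof}

The next definitions refer to the dictionary at a given moment of the
execution. A matrix is \emph{known} if it is empty or a window of a
member of the dictionary. A rectangle $Q$ is \emph{free} if it is a
single position or $D[Q]$ is known. For any cell $Q$, in $\mathcal T$ or
not, let $f(Q)+1$ be the least number of free cells that partition $Q$.

A label is \emph{open} at a node $Q$ of $\mathcal T$ if some node in the
subtree of $Q$, possibly $Q$ itself, has a flap with that label which is
not known. Let $\nu(Q)$ be the number of labels open at $Q$. Neither
$f(Q)$ nor $\nu(Q)$ increases as the dictionary grows. Put
$\Lambda=8h^2\beta^5$.

\begin{lemma}\label{lem:closed}
If $Q$ is a node of $\mathcal T$ with $\nu(Q)=0$, then $f(Q)<\Lambda$.
\end{lemma}
\begin{proof}
We show by induction on the level $d$ that $Q$ can be partitioned into
at most $2\beta(2^d-1)+1$ free rectangles. A leaf is free. So is a dirty
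internal node, since its flap is known.

For a clean internal node, use Lemma~\ref{lem:flaps}(b) on the $\beta-2$
middle children, and induction on the two outer ones. The number of
rectangles is at most
\[ 2(\beta-2)+2\bigl(2\beta(2^{d-1}-1)+1\bigr)=2\beta(2^d-1)-2. \]

Since $2^d\le2^{2h}=\beta^2$, there are at most $2\beta^3$ rectangles.
By Fact~\ref{fact:rect}(a), each splits into at most $4\beta^2h^2$
cells, and these are again free.
\end{proof}

\subsection{Learning in random order}

For an internal node $Q$ and a label $\tau$, let $\ell_c$ be the largest
number of entries of a flap labeled $\tau$ in the subtree of the child
$Q_c$, or $0$ if there is none. Call $c\in\batch_t$ a \emph{leader} for
$(Q,\tau)$ if $\ell_c>\ell_{c'}$ for all $c'$ in earlier batches. The
batches are \emph{good} if, for every $(Q,\tau)$, each batch contains at
most $K/2$ leaders. This property does not refer to the dictionary or to
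the execution.

\begin{lemma}\label{lem:records}
The batches are good with probability at least $1-1/(2N)$.
\end{lemma}
\begin{proof}
The batch $\batch_0$ has one element. Fix $Q$, $\tau$ and $t\ge1$, and
condition on the set $\batch_0\cup\dots\cup\batch_t$. Then $\batch_t$ is
a uniformly random half of this set. Sort the set by decreasing
$\ell_c$, breaking ties by index. If $\batch_t$ contains $K/2$ leaders,
it contains the first $K/2$ elements in this order. That has probability
at most $2^{-K/2}\le N^{-8}$.

The tree has at most $N^2$ internal nodes, and hence at most $2N^2$
labels. So the probability of failure is at most
$2hN^4\cdot N^{-8}\le1/(2N)$.
\end{proof}

Define the \emph{weight} of a cell, again at a given moment, by
\[ w(Q)=\begin{cases}
  \min\bigl(f(Q),\ \beta\Lambda\,\nu(Q)\bigr)
     &\text{if $Q\in\mathcal T$ and $\nu(Q)\ge1$},\\
  f(Q)&\text{otherwise}.
\end{cases} \]
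Then $w(Q)=0$ exactly when $Q$ is free. The weight never increases: the
only case to check is that of $\nu(Q)$ dropping to zero, and then
$f(Q)<\Lambda$ by Lemma~\ref{lem:closed}. The same lemma gives
\begin{equation}\label{eq:w}
  w(Q)\le\beta\Lambda\,\nu(Q)+\Lambda
  \qquad\text{for every }Q\in\mathcal T.
\end{equation}

\begin{lemma}\label{lem:split}
Suppose that the batches are good, and that a cell $Q$ has weight
$w_0\ge1$ at some moment. Then $Q$ can be cut in a direction with the
following property. For every $t$, at that or any later moment when the
children in $\batch_0,\dots,\batch_{t-1}$ are solved,
\[ \sum_{c\in\batch_t}w(Q_c)\le Kw_0. \]
\end{lemma}
\begin{proof}
First suppose that $w_0=f(Q)$, and take a partition of $Q$ into
$w_0+1\ge2$ free cells. By Fact~\ref{fact:rect}(b) we may assume that
none has the full height of $Q$. Being cells, they then each lie inside
one child of the cut by rows. So
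$\sum_c w(Q_c)\le\sum_c f(Q_c)\le w_0$, at that moment and afterwards.

Otherwise $Q$ is an internal node of $\mathcal T$, and
$w_0=\beta\Lambda\nu_0$, where $\nu_0\ge1$ labels are open at $Q$ at
that moment. Cut $Q$ as in $\mathcal T$, and consider a moment when the
earlier batches are solved. Only these $\nu_0$ labels can be open at a
child.

Let $\tau$ be one of them, and suppose that $c\in\batch_t$ is not a
leader for $(Q,\tau)$. Then $\ell_{c'}\ge\ell_c$ for some solved child
$Q_{c'}$. By Lemma~\ref{lem:flaps}(a), every flap labeled $\tau$ in the
subtree of $Q_c$ is empty or a window of $D[Q_{c'}]$. So $\tau$ is not
open at $Q_c$.

Each label is therefore open at no more than $K/2$ children in the
batch. By \eqref{eq:w},
\[ \sum_{c\in\batch_t}w(Q_c)
   \le\beta\Lambda\cdot\frac K2\,\nu_0+\beta\Lambda\le Kw_0. \qedhere \]
\end{proof}

\begin{theorem}\label{thm:recover}
There is a number
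$m_0\le\min\bigl(N^2,\,(z(D)+1)\,n^{o(1)}\bigr)$ such that the following
holds with probability at least $1-1/N$. Calls
$\decode([0,N)^2,m,\Sigma_m(D))$ record only correct contents, and every
such call with $m\ge m_0$ recovers all of $D$.
\end{theorem}
\begin{proof}
Assume the events of Lemmas~\ref{lem:sound} and~\ref{lem:records}. We
claim that a call on a cell $Q$ with budget $m$ solves $Q$ whenever its
weight $w_0$ at the start of the call is less than $m$. The proof is by
induction on the level.

If $w_0=0$, then $Q$ is free and one of the first two tests solves it.
Otherwise $m\ge2$. Unless $Q$ is solved sooner, the call reaches the
direction given by Lemma~\ref{lem:split}. We show that the batches in
this direction are solved one after another.

Suppose that the batches before $\batch_t$ are solved when work on
$\batch_t$ begins, and let $w_c$ be the weight of $Q_c$ at that moment.
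Then $\sum_{c\in\batch_t}w_c<Km$. We check that after the round with
budget $\mu$, every child in the batch with $w_c<\mu$ is solved.

For $\mu=1$ the test $\#W\le\beta$ always passes. For $\mu\ge2$, every
$c\in W$ has $w_c\ge\mu/2$ by the previous round. So $\#W<2Km/\mu$, and
the test passes again. Thus every unsolved child in the batch is called
with budget $\mu$. Weights do not increase, so those with $w_c<\mu$ are
solved by induction. After the round $\mu=Km$ the whole batch is solved.
This proves the claim.

Let $m_0$ be one more than the weight of the root for the initial
dictionary $\refs$. The root has $f<N^2$, so $m_0\le N^2$. The other
bound follows from \eqref{eq:w} and Lemma~\ref{lem:flaps}(c).
\end{proof}

\section{Multiplication with repetitive errors}\label{sec:mul}

It remains to evaluate the probes on $E=C-AB$ without forming $AB$. The
decoder knows when it has finished, so the budget can be found by
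doubling. In Algorithm~\ref{alg:mul}, all matrices are padded with zeros
to size $N\times N$.

\begin{algorithm}[htb]
\caption{$\mulrep(A,B,C,\refs)$\label{alg:mul}}
\KwIn{Matrices $A,B,C\in\F^{n\times n}$, and references $\refs$ with
  $O(n^2)$ entries}
\KwOut{A matrix $E$ such that, with high probability, $AB=C-E$}
\BlankLine
Choose $\xi$, $\eta$ and the batches, and initialize the dictionary\;
\For{$m\gets1,2,4,\dots,N^2$}{
  \ForEach{probe $(U,V)$ of $\Sigma_m$}{
    Compute $UCV^T-(UA)(BV^T)$ and store it in $\sigma$\;
  }
  $\decode([0,N)^2,m,\sigma)$\;
  \lIf{$[0,N)^2$ is solved}{\KwRet{its leading $n\times n$ block}}
}
\KwRet{failure}\;
\end{algorithm}

\begin{theorem}\label{thm:mul}
Fix $\kappa\in[0,1]$ and $\epsilon>0$, and suppose that $E=C-AB$
satisfies $z(E)=O(n^{1+\kappa})$. With probability at least $1-1/n$,
\mulrep{} returns $E$ and uses
\[ O\bigl(n^{\omega(1,1,\kappa)+\epsilon}\bigr) \]
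operations.
\end{theorem}
\begin{proof}
The vector $\sigma$ is the sketch of the padded error matrix. By
Theorem~\ref{thm:recover}, with probability at least $1-1/N$ the
algorithm returns $E$ at some budget $m\le n^{1+\kappa+o(1)}$.

There are $O(\log n)$ iterations. By Lemma~\ref{lem:time}, decoding
costs $n^{2+o(1)}$ in each. By Lemma~\ref{lem:sketch}, each iteration
evaluates $n^{o(1)}$ probes. If $U$ has $p$ rows and $V$ has $q$ rows,
then $p,q\le N$ and $pq\le n^{1+\kappa+o(1)}$. The matrices $UCV^T$,
$UA$ and $BV^T$ cost $n^{2+o(1)}$ by Fact~\ref{fact:kron}. The remaining
product is covered by Fact~\ref{fact:mm} with $\epsilon/2$ in place of
$\epsilon$. Since $\omega(1,1,\kappa)\ge2$, the bound follows.
\end{proof}

\section{Inverse with repetitive errors}\label{sec:inv}

For an inverse, the error matrix is not given as a product. We obtain
such an expression by the reduction of \citet[Section~8]{Roc18}, which
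rests on the identities
\[ EA=I-BA,\qquad AE=I-AB. \]
The first reveals the nonzero rows of $E$, and the second determines
them through a small linear system. We use the following result, which
is \citet[Lemma~8.2]{Roc18} and comes from the randomized algorithm of
\citet{CKL13}.

\begin{fact}\label{fact:rows}
Fix $\epsilon>0$. Given an $n\times r$ matrix of rank $r$, one can find
$r$ of its rows that form an invertible matrix $X$, together with
$X^{-1}$, using $O((nr+r^\omega)n^\epsilon)$ operations and with failure
probability at most $1/n$.
\end{fact}

\begin{algorithm}[htb]
\caption{$\invrep(A,B,\refs)$\label{alg:inv}}
\KwIn{Matrices $A,B\in\F^{n\times n}$ with $A$ invertible, and
  references $\refs$ with $O(n^2)$ entries}
\KwOut{A matrix $E$ such that, with high probability, $A^{-1}=B+E$}
\BlankLine
Choose $v\in\Theta^n$ uniformly at random\;
$\mathcal I\gets$ indices of the nonzero entries of $v-B(Av)$\;
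\lIf{$\mathcal I=\emptyset$}{\KwRet{$0$}}
$P\gets$ the columns of the identity matrix indexed by $\mathcal I$\;
Find rows $\mathcal J$ of $AP$ forming an invertible $X$, and compute
  $X^{-1}$\;
$Y\gets$ the rows of $\begin{pmatrix}I&-A\end{pmatrix}$ indexed by
  $\mathcal J$\;
Run Algorithm~\ref{alg:mul}, evaluating each probe $(U,V)$ instead as
  $FYZ$, where $F=U(PX^{-1})$ and $Z=\binom{I}{B}V^T$\;
\KwRet{its result}\;
\end{algorithm}

In Algorithm~\ref{alg:inv}, the matrices multiplied by $U$ and $V^T$ are
padded with zero rows and zero columns, respectively.

\begin{theorem}\label{thm:inv}
Fix $\epsilon>0$. Suppose that $E=A^{-1}-B$ has $r$ nonzero rows, and
let $z=z(E)$. With probability at least $1-3/n$, \invrep{} returns $E$
and uses
\[ O\bigl((n^2+r^\omega+z^\omega)\,n^\epsilon\bigr) \]
operations.
\end{theorem}
\begin{proof}
We have $v-B(Av)=EAv$, and $EA$ has the same nonzero rows as $E$. So
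$\mathcal I$ is the set of these rows, except with probability at most
$n/\#\Theta\le1/n$. Assume this, and assume that the algorithm of
Fact~\ref{fact:rows} succeeds.

Write $E=PE'$ with $E'\in\F^{r\times n}$. The rows $\mathcal J$ of the
equation $APE'=I-AB$ read $XE'=Y\binom{I}{B}$. Hence $UEV^T=FYZ$, and
the sketches are correct. Put $s=\max(r,z,1)$. By
Theorem~\ref{thm:recover}, except with probability $1/n$, the algorithm
returns $E$ after $n^{o(1)}$ probes, each of size $pq\le s\,n^{o(1)}$.

Decoding, and computing $F$ and $Z$, costs $n^{2+o(1)}$. The matrices
$F$, $Y$ and $Z$ have dimensions $p\times r$, $r\times2n$ and
$2n\times q$. These are known, so we can multiply in the cheapest of the
following ways. If $s\ge n$, square multiplication is within the bound.
Suppose then that $s<n$.

If $p\le q$, compute $FY$ first, and otherwise compute $YZ$ first. The
three dimensions of this product are at most $\sqrt s\,n^{o(1)}$, $s$
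and $2n$. It splits into $n^{1+o(1)}$ products of square matrices of
order $\lceil\sqrt s\,\rceil$, so it costs
$O(ns^{\omega/2}n^{\epsilon/2})$. Moreover
$ns^{\omega/2}\le n^2+s^\omega$. The second product has $pq$ entries and
inner dimension at most $2n$, so the classical algorithm computes it
using $n^{2+o(1)}$ operations. Summing over the probes, and adding the
cost of Fact~\ref{fact:rows}, gives the bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abboud et~al.(2020)]{ABBK20}
Amir Abboud, Arturs Backurs, Karl Bringmann, and Marvin K\"unnemann.
\newblock Impossibility results for grammar-compressed linear algebra.
\newblock In \emph{NeurIPS}, 2020. arXiv:2010.14181.

\bibitem[Abboud et~al.(2024)]{ABFK24}
Amir Abboud, Karl Bringmann, Nick Fischer, and Marvin K\"unnemann.
\newblock The time complexity of fully sparse matrix multiplication.
\newblock In \emph{SODA}, 2024. arXiv:2309.06317.

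\bibitem[Amanov et~al.(2026)]{ABZ26}
Alimzhan Amanov, Maxim van den Berg, and Jeroen Zuiddam.
\newblock Multiplying matrices via polynomials: exposition and barriers.
\newblock arXiv:2610.30054, 2026.

\bibitem[Bennett et~al.(2025)]{BGGW25}
Huck Bennett, Karthik Gajulapalli, Alexander Golovnev, and Evelyn Warton.
\newblock Output-sparse matrix multiplication using compressed sensing.
\newblock arXiv:2508.10250, 2025.

\bibitem[Berman et~al.(2002)]{BKL02}
Piotr Berman, Marek Karpinski, Lawrence~L. Larmore, Wojciech Plandowski,
and Wojciech Rytter.
\newblock On the complexity of pattern matching for highly compressed
two-dimensional texts.
\newblock \emph{J. Comput. Syst. Sci.}, 65(2):332--350, 2002.

\bibitem[Boneh et~al.(2025)]{BGGG25}
Itai Boneh, Est\'eban Gabory, Pawe\l{} Gawrychowski, and Adam G\'orkiewicz.
\newblock Balancing two-dimensional straight-line programs.
\newblock Preprint, 2025.

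\bibitem[Cheung et~al.(2013)]{CKL13}
Ho~Yee Cheung, Tsz~Chiu Kwok, and Lap~Chi Lau.
\newblock Fast matrix rank algorithms and applications.
\newblock \emph{J. ACM}, 60(5):31:1--31:25, 2013.

\bibitem[Clarkson and Shor(1989)]{CS89}
Kenneth~L. Clarkson and Peter~W. Shor.
\newblock Applications of random sampling in computational geometry, II.
\newblock \emph{Discrete Comput. Geom.}, 4:387--421, 1989.

\bibitem[Freivalds(1979)]{Fre79}
R\=usi\c{n}\v{s} Freivalds.
\newblock Fast probabilistic algorithms.
\newblock In \emph{MFCS}, pages 57--69, 1979.

\bibitem[G\k{a}sieniec et~al.(2017)]{GLL17}
Leszek G\k{a}sieniec, Christos Levcopoulos, Andrzej Lingas, Rasmus Pagh,
and Takeshi Tokuyama.
\newblock Efficiently correcting matrix products.
\newblock \emph{Algorithmica}, 79(2):428--443, 2017.

\bibitem[Graia(2026)]{Gra26}
Omar Graia.
\newblock Optimal deterministic fully sparse matrix multiplication.
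\newblock arXiv:2608.18496, 2026.

\bibitem[Irmak et~al.(2005)]{IMS05}
Utku Irmak, Svilen Mihaylov, and Torsten Suel.
\newblock Improved single-round protocols for remote file synchronization.
\newblock In \emph{INFOCOM}, 2005.

\bibitem[Jalali and Maleki(2016)]{JM16}
Shirin Jalali and Arian Maleki.
\newblock From compression to compressed sensing.
\newblock \emph{Appl. Comput. Harmon. Anal.}, 40(2), 2016. arXiv:1212.4210.

\bibitem[Karp and Rabin(1987)]{KR87}
Richard~M. Karp and Michael~O. Rabin.
\newblock Efficient randomized pattern-matching algorithms.
\newblock \emph{IBM J. Res. Dev.}, 31(2):249--260, 1987.

\bibitem[Kempa and Prezza(2018)]{KP18}
Dominik Kempa and Nicola Prezza.
\newblock At the roots of dictionary compression: string attractors.
\newblock In \emph{STOC}, pages 827--840, 2018.

\bibitem[Lotti and Romani(1983)]{LR83}
Grazia Lotti and Francesco Romani.
\newblock On the asymptotic complexity of rectangular matrix multiplication.
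\newblock \emph{Theoret. Comput. Sci.}, 23:171--185, 1983.

\bibitem[OpenAI(2026)]{Ope26}
OpenAI.
\newblock An upper bound of $9/4$ for the matrix multiplication exponent.
\newblock Preprint, \url{github.com/openai/math}, 2026.

\bibitem[Paterson and Yao(1992)]{PY92}
Michael~S. Paterson and F.~Frances Yao.
\newblock Optimal binary space partitions for orthogonal objects.
\newblock \emph{J. Algorithms}, 13(1):99--113, 1992.

\bibitem[Roche(2018)]{Roc18}
Daniel~S. Roche.
\newblock Error correction in fast matrix multiplication and inverse.
\newblock In \emph{ISSAC}, 2018. Numbering follows the arXiv version of
February 2018.

\bibitem[Rytter(2003)]{Ryt03}
Wojciech Rytter.
\newblock Application of Lempel--Ziv factorization to the approximation
of grammar-based compression.
\newblock \emph{Theoret. Comput. Sci.}, 302:211--222, 2003.

\end{thebibliography}
\end{document}
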